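# Second-order sensitivity analysis for relaxed optimal control problems when the Hamiltonian has several minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Pfeiffer and Serea expanded to second order the value $V(\theta)$ of a perturbed relaxed optimal control problem with final-state constraints. They assumed that the standard and the Pontryagin linearized problems have the same value, and that the Hamiltonian grows quadratically on the whole control set. We remove the first assumption, and we require the growth only near the reference control, for one dual solution. The reference control is piecewise Lipschitz. It may jump, and it may lie on the boundary of the control set, which is compact and locally diffeomorphic to a finite union of polyhedra.

We assume $C^2$ data, a qualification condition and a positivity condition on an enlarged critical cone, and we localize the trajectories near the reference one. We prove that the second-order difference quotient of $V$ converges to the value of an explicit min-max problem. The limit is finite exactly when an extended linearized problem has a solution. The formula contains new terms, due to ordered families of needle variations. The hypotheses of the earlier theorem imply ours and make these terms vanish.

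## 1 Formulation of the problem

### 1.1 Setting

Let $U\subset\mathbb R^m$ and $K=\{0_{n_E}\}\times\mathbb R_+^{n_I}\subset\mathbb R^{n_C}$. For $\theta\ge0$, the problem is to minimize $\phi(y_T,\theta)$ subject to
$$\dot y_t=f(u_t,y_t,\theta),\qquad y_0=y^0(\theta)\in\mathbb R^n,\qquad u_t\in U,\qquad \Phi(y_T,\theta)\in K.$$
We fix a control $\bar u$, feasible for $\theta=0$, with trajectory $\bar y$, and we assume the following.

- **(A1)** The maps $f,y^0,\phi,\Phi$ are of class $C^2$.
- **(A2)** The set $U$ is compact. Each of its points has an open neighborhood $O$ with a $C^2$ diffeomorphism $\chi$ such that $\chi(U\cap O)=P\cap\chi(O)$, where $P$ is a finite union of closed convex polyhedra.
- **(A3)** There are times $0=t_0<\dots<t_{n_T}=T$ such that $\bar u$ is Lipschitz on each $(t_j,t_{j+1})$.

Balls, polytopes and finite sets satisfy (A2). Integral costs and time-dependent data are handled by adding state variables. We write $f[t]=f(\bar u_t,\bar y_t,0)$, and likewise for derivatives. Derivatives of $\phi$, $\Phi$ and $F=(\phi,\Phi)$ are taken at $(\bar y_T,0)$.

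Let $\mathbb T$ be the disjoint union of the intervals $I_j=[t_j,t_{j+1}]$, with its natural order. It is compact, and $\bar u$ extends continuously to it. We identify $\mathbb T$ with $[0,T]$ when we integrate or subtract times.

Cover $U$ by finitely many open sets, each relatively compact in a chart domain. For each $t$, take the first one containing $\bar u_t$ and set $\psi_t(v)=\chi^{-1}(\chi(\bar u_t)+\chi'(\bar u_t)v)$. Uniformly in $t$,
$$\psi_t(v)=\bar u_t+v+\tfrac12w_t(v)+o(|v|^2),\tag{1}$$
where $w_t$ is a quadratic map, bounded and measurable in $t$. Let $U_t$ be the tangent cone to $U$ at $\bar u_t$, which need not be convex. The set $P$ is conical near each of its points. Hence there are Borel sets $E_N$ increasing to $[0,T]$ such that
$$\psi_t(v)\in U\iff v\in U_t,\qquad\text{for }t\in E_N,\ |v|\le 1/N.\tag{2}$$

### 1.2 Relaxation

Let $\mathcal M^Y$ be the set of **Young measures** from $[0,T]$ to $U$, and let $\bar\mu_t=\delta_{\bar u_t}$. We write
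$$\langle w,\mu\rangle=\int_0^T\!\!\int_U w(t,u)\,d\mu_t(u)\,dt,\qquad d_p(\mu,\bar\mu)^p=\langle|u-\bar u_t|^p,\mu\rangle .$$
The trajectory $y[\mu,\theta]$ solves $\dot y_t=\int f(u,y_t,\theta)\,d\mu_t(u)$ with $y_0=y^0(\theta)$. Set $(J,G)(\mu,\theta)=F(y_T[\mu,\theta],\theta)$ and $(\bar J,\bar G)=(J,G)(\bar\mu,0)$. For $\eta\in(0,1]$, the value function is
$$V(\theta)=\inf\{J(\mu,\theta):\ \mu\in\mathcal M^Y,\ G(\mu,\theta)\in K,\ \|y[\mu,\theta]-\bar y\|_\infty\le\eta\}.\tag{$\mathcal P^Y_\theta$}$$
Since the problem is localized and $\theta$ is small, we may assume that $f$ has compact support.

We use the following standard facts [13].

- The set $\mathcal M^Y$ is weakly-$*$ compact and metrizable, and $y[\mu,\theta]\in C([0,T],\mathbb R^n)$ depends continuously on $(\mu,\theta)$.
- Let $\nu^k$ be Young measures with values in $\mathbb R^m$ such that $\|\nu^k\|_2^2=\iint|v|^2d\nu^k_t\,dt$ is bounded. Then a subsequence converges narrowly, that is, against bounded Carathéodory integrands. The limit $\nu$ satisfies $\|\nu\|_2<\infty$, and the means $\int v\,d\nu^k_t$ converge weakly in $L^2$ to the mean of $\nu$.

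### 1.3 Pontryagin linearization

Let $g(t,u)=f(u,\bar y_t,0)-f[t]$, and let $\dot X_t=f_y[t]X_t$ with $X_0=I$. Define
$$\xi_t[\mu]=X_t\int_0^t\!\!\int_U X_{t'}^{-1}g(t',u)\,d\mu_{t'}dt',\qquad \xi^\circ_t=X_t\Big(y^0_\theta(0)+\int_0^tX_{t'}^{-1}f_\theta[t']\,dt'\Big),$$
and $x[\mu,\theta]=\xi[\mu]+\theta\xi^\circ$. With a row vector $\lambda\in\mathbb R^{n_C}$ we associate:

- the Lagrangians $\Phi[\lambda]=\phi+\lambda\Phi$ and $L(\mu,\theta,\lambda)=J(\mu,\theta)+\lambda G(\mu,\theta)$;
- the costate $p^\lambda_t=\Phi_y[\lambda]X_TX_t^{-1}$ and the Hamiltonian $H^\lambda=p_t^\lambda f$;
- the increments $h^\lambda(t,u)=p^\lambda_tg(t,u)$ and $\pi^\lambda(t,u)=p^\lambda_t\big(f_{(y,\theta)}(u,\bar y_t,0)-f_{(y,\theta)}[t]\big)$;
- the number $L_\theta(\lambda)=\Phi'[\lambda](\xi^\circ_T,1)=p_0^\lambda y^0_\theta(0)+\int_0^TH^\lambda_\theta[t]\,dt+\Phi_\theta[\lambda]$.

These definitions give
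$$\Phi'[\lambda](x_T[\mu,\theta],\theta)=\theta L_\theta(\lambda)+\langle h^\lambda,\mu\rangle.\tag{3}$$
For a bounded measurable path $z$ and $e\ge0$, set
$$Q^\lambda(z,e)=e^2p^\lambda_0y^0_{\theta\theta}(0)+\Phi''[\lambda](z_T,e)^2+\int_0^TH^\lambda_{(y,\theta)^2}[t](z_t,e)^2dt.$$
With $x=x[\mu,\theta]$, set $\Gamma^\lambda(\mu,\theta)=Q^\lambda(x,\theta)+2\langle\pi^\lambda(t,u)(x_t,\theta),\mu\rangle$.

**Lemma 1.** *Let $d_1(\mu,\bar\mu)+\theta=O(\varepsilon)$ with $\varepsilon\to0$. Then $\|y[\mu,\theta]-\bar y-x[\mu,\theta]\|_\infty=O(\varepsilon^2)$. For every $\lambda\in\mathbb R^{n_C}$, we have $\Gamma^\lambda(\mu,\theta)=O(\varepsilon^2)$ and*
$$L(\mu,\theta,\lambda)-L(\bar\mu,0,\lambda)=\theta L_\theta(\lambda)+\langle h^\lambda,\mu\rangle+\tfrac12\Gamma^\lambda(\mu,\theta)+o(\varepsilon^2).\tag{4}$$

*Proof.* By Gronwall's lemma, $x$ and $\delta y=y[\mu,\theta]-\bar y$ are $O(\varepsilon)$. Since $\pi^\lambda=O(|u-\bar u_t|)$, we get $\Gamma^\lambda=O(\varepsilon^2)$. Expanding $f$ in $(y,\theta)$ at fixed $u$ gives
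$$\delta\dot y_t=\int_U\Big(g(t,u)+f_{(y,\theta)}(u,\bar y_t,0)(\delta y_t,\theta)+\tfrac12f_{(y,\theta)^2}(u,\bar y_t,0)(\delta y_t,\theta)^2\Big)d\mu_t+o(\varepsilon^2).$$
Replacing $u$ by $\bar u_t$ changes the second term by $O(\varepsilon^2)$ and the third by $o(\varepsilon^2)$, in $L^1$. The estimate of $\delta y-x$ follows from Gronwall's lemma.

Next, the left-hand side of (4) equals
$$p^\lambda_T\delta y_T+\theta\Phi_\theta[\lambda]+\tfrac12\Phi''[\lambda](\delta y_T,\theta)^2+o(\varepsilon^2),$$
and $p_T^\lambda\delta y_T=p_0^\lambda\delta y_0+\int_0^Tp_t^\lambda(\delta\dot y_t-f_y[t]\delta y_t)\,dt$. Insert the expansions of $\delta\dot y$ and $\delta y_0$, and replace $\delta y$ by $x$ in the second-order terms. This gives (4). ∎

### 1.4 Qualification

Let $K_1=T_K(\bar G)$, with polar cone $K_1^\circ$. Let $\mathcal R$ be the convex cone $\{c\,\xi_T[\mu]:c\ge0,\ \mu\in\mathcal M^Y\}$. The set of **Pontryagin multipliers** is
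$$\Lambda^P=\{\lambda\in K_1^\circ:\ h^\lambda(t,\cdot)\ge0\text{ on }U\text{ for a.a. }t\}=\{\lambda\in K_1^\circ:\ \Phi_y[\lambda]\ge0\text{ on }\mathcal R\}.$$
For $\lambda\in\Lambda^P$, we have $h^\lambda\geq0$ on all of $\mathbb T\times U$, by continuity. Moreover $L(\bar\mu,0,\lambda)=\bar J$, and $J\ge L$ whenever $G\in K$. The last standing assumption is:

- **(A4)** $\Phi_y\mathcal R-K_1=\mathbb R^{n_C}$ and $\Lambda^P\neq\emptyset$.

The equality follows from the qualification condition of [3], because a dense convex cone in $\mathbb R^{n_C}$ is the whole space. Given the equality, Pontryagin's principle yields $\Lambda^P\ne\emptyset$ when $\bar u$ is a strong local solution.

**Lemma 2 (Duality).** *Let $\mathcal R'\supset\mathcal R$ and $K'\supset K_1$ be convex cones. The set $\Lambda'=\{\lambda\in (K')^\circ:\Phi_y[\lambda]\ge0\text{ on }\mathcal R'\}$ is compact, and for all $(W_0,W_1)\in\mathbb R\times\mathbb R^{n_C}$,*
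$$\inf\{W_0+\phi_y\xi:\ \xi\in\mathcal R',\ W_1+\Phi_y\xi\in K'\}=\sup_{\lambda\in\Lambda'}(W_0+\lambda W_1).$$

*Proof.* For $W_0=0$, the infimum is a convex, positively homogeneous function of $W_1$. It is never $+\infty$, by (A4), and its linear minorants are exactly the elements of $\Lambda'$. Either it is identically $-\infty$ and $\Lambda'$ is empty, or it is finite and is the support function of the compact set $\Lambda'$. ∎

In particular, the **Pontryagin linearized problem**
$$\inf_{\xi\in\mathcal R}\ \phi'(\xi+\xi_T^\circ,1)\quad\text{s.t. }\Phi'(\xi+\xi^\circ_T,1)\in K_1\tag{LP}$$
has the value
$$V_1=\max_{\lambda\in\Lambda^P}L_\theta(\lambda).\tag{LD}$$
The solution set $S(LD)$ is nonempty, convex and compact.

The next lemma is in [3] when $U$ is a ball. We include a proof for general $U$.

**Lemma 3 (Metric regularity).** *There is $C>0$ such that, whenever $d_1(\mu,\bar\mu)+\theta$ is small enough, some $\hat\mu\in\mathcal M^Y$ satisfies $G(\hat\mu,\theta)\in K$ and $\|y[\hat\mu,\theta]-y[\mu,\theta]\|_\infty\le C\operatorname{dist}(G(\mu,\theta),K)$.*

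*Proof.* Let $\mathbf e_i$ run through the basis vectors of $\mathbb R^{n_C}$ and their opposites. By (A4), $\mathbf e_i=c_i\Phi_y\xi_T[\mu^i]-k_i$ with $c_i\ge0$ and $k_i\in K_1$. For small $\beta\in\mathbb R^{n_C}$, put
$$\beta_i=(\beta\cdot\mathbf e_i)^+,\qquad \mu^\beta=\mu+\sum\beta_ic_i(\mu^i-\mu),\qquad k^\beta=\sum\beta_ik_i.$$
Gronwall's lemma gives
$$y[\mu^\beta,\theta]-y[\mu,\theta]=\sum\beta_ic_i\xi[\mu^i]+O\big(|\beta|(|\beta|+d_1(\mu,\bar\mu)+\theta)\big).$$
Thus $G(\mu^\beta,\theta)=G(\mu,\theta)+k^\beta+\beta+E(\beta)$, with $E$ continuous and $|E(\beta)|\le|\beta|/2$.

Let $k$ be the projection of $G(\mu,\theta)$ on $K$, and let $\delta$ be its distance to $K$. The map $\beta\mapsto k-G(\mu,\theta)-E(\beta)$ sends the closed ball of radius $2\delta$ into itself. At a Brouwer fixed point, $G(\mu^\beta,\theta)=k+k^\beta$. This point lies in $\bar G+K_1$ and is close to $\bar G$, so it lies in $K$. ∎

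### 1.5 Motivations and earlier work

The closest result is that of Bonnans, Pfeiffer and Serea [3], where $U$ is a ball of radius $R>\|\bar u\|_\infty$. Besides qualification and coercivity on the critical cone, their expansion of $V$ rests on two hypotheses.

- The standard linearized problem (SLP), obtained from the variations $\bar u+\theta v$, has the value $V_1$.
- For some $\alpha>0$ and all $\mu\in\mathcal M^Y$,
$$\max_{\lambda\in S(LD)}\langle h^\lambda,\mu\rangle\ge\alpha\,d_2(\mu,\bar\mu)^2.\tag{5}$$

The dual of (SLP) maximizes $L_\theta$ over the multipliers that make the Hamiltonian stationary. So the first hypothesis says that the minimum condition does not affect the value of (LD). When it does affect this value, the Hamiltonian of a dual solution typically has a second minimizer at some times. Perturbed solutions may then use this minimizer during a time of order $\theta$. Their $d_2$-distance to $\bar\mu$ is of order $\sqrt\theta$, whereas the method of [3] needs order $\theta$.

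Theorem 10 treats this case, under (A1)–(A4) and the condition (SC) of Section 4. Multipliers need not be unique, and we do not assume that the additional minimizers are finite in number or nondegenerate. Corollary 12 recovers the theorem of [3], and Example 1 shows that the extension is strict. Singular arcs and reference controls with infinitely many jumps are not covered.

Several ingredients have precedents.

- Stretching a jump into an interval of fictitious time is the graph completion of Bressan and Rampazzo [5].
- Time derivatives of Hamiltonian increments at switching times appear in the optimality conditions for broken extremals. See Milyutin and Osmolovskii [10], and Agrachev and Motta [1].
- Poggiolini and Spadini [12] take into account the order of two simultaneous switches. Structural stability in that situation is studied in [11].
- Lou [8] derives a second variation for needles spread with a density in time, without final-state constraints.

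Directional differentiability of solutions is known under the standard conditions of stability analysis (Malanowski [9]), and for a class of bang-bang problems (Christof and Wachsmuth [6]). We know of no earlier second-order formula for $V$ when (SLP) and (LP) have different values.

## 2 Methodology of sensitivity analysis

We keep the scheme of [4] and [3]. Feasible paths and duality give the upper estimate, and an expansion of the Lagrangian gives the lower estimate. What changes is the set of directions.

### 2.1 Directions

A **string** is a triple $\sigma=(\ell,\tau,\rho)$, where $\ell\ge0$, the map $\tau:(0,\ell)\to\mathbb T$ is nondecreasing, and $\rho$ is a Young measure from $(0,\ell)$ to $U$. It lists needle variations in their order of execution. At scale $\varepsilon$, the element $ds$ replaces $\bar u$ by $\rho_s$ during a time $\varepsilon\,ds$, near the date $\tau(s)$. Where $\tau$ is constant, the needles are performed one after another at the same date.

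Every finite nonnegative measure on $\mathbb T\times U$ is the image of $d\rho_s\,ds$ under $(s,u)\mapsto(\tau(s),u)$ for some string. Indeed, take for $\tau$ the quantile function of the time marginal, and disintegrate.

A **direction** is a pair $d=(\nu,\sigma)$, where:

- $\nu$ is a Young measure with $\|\nu\|_2<\infty$ and $\nu_t(U_t)=1$ for a.a. $t$;
- $\sigma$ is a string with $\rho_s(\{\bar u_{\tau(s)}\})=0$ for a.a. $s$.

We write $d=0$ if $\|\nu\|_2=\ell=0$. Put $\bar v_t=\int v\,d\nu_t$, $\Sigma(t)=|\{s:\tau(s)\le t\}|$, and
$$a_t=\int_0^tX_{t'}^{-1}f_u[t']\bar v_{t'}\,dt',\qquad b_s=\int_0^s\!\!\int_UX_{\tau(s')}^{-1}g(\tau(s'),u)\,d\rho_{s'}\,ds'.$$
For $e\ge0$, the linearized state $z=z[d,e]$ and the state $\zeta$ along the string are
$$z_t=e\xi^\circ_t+X_t(a_t+b_{\Sigma(t)}),\qquad\zeta_s=e\xi^\circ_{\tau(s)}+X_{\tau(s)}(a_{\tau(s)}+b_s).$$
Since $\Sigma(T)=\ell$, we have
$$\Phi'[\lambda](z_T,e)=eL_\theta(\lambda)+D^\lambda(d),\tag{6}$$
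where
$$D^\lambda(d)=\int_0^T\!\!\int H_u^\lambda[t]v\,d\nu_t\,dt+\int_0^\ell\!\!\int_Uh^\lambda(\tau(s),u)\,d\rho_s\,ds.$$
For $\lambda\in\Lambda^P$, both integrands in $D^\lambda(d)$ are nonnegative almost everywhere.

### 2.2 The second-order form

Set $q^\lambda_t(v)=H^\lambda_{uu}[t]v^2+H^\lambda_u[t]w_t(v)$. By (1), uniformly in $t$,
$$h^\lambda(t,\psi_t(v))=H_u^\lambda[t]v+\tfrac12q_t^\lambda(v)+o(|v|^2).\tag{7}$$
We also need the following Lie bracket, which is continuous on $\mathbb T\times U$:
$$\dot h^\lambda(t,u)=p_t^\lambda\big(f_y(u,\bar y_t,0)f[t]-f_y[t]f(u,\bar y_t,0)\big).$$

**Lemma 4.** *If $\lambda\in\Lambda^P$, then $\partial_th^\lambda=\dot h^\lambda$ on each $I_j\times U$.*

*Proof.* The derivative of $t\mapsto p^\lambda_tf(u,\bar y_t,0)$ is $\dot h^\lambda(t,u)$. So it suffices to show that the Lipschitz function $H^\lambda[t]$ is constant on $I_j$. Let $t$ be an interior point where it is differentiable. The function $h^\lambda(\cdot,\bar u_t)$ is minimal at $t$, hence $\frac d{dt}H^\lambda[t]=\dot h^\lambda(t,\bar u_t)=0$. ∎

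Given a string, let $0=s_0\le\dots\le s_{n_T}=\ell$ be such that $\tau$ maps $(s_j,s_{j+1})$ into $I_j$. For $s$ in this interval, define the **delay**
$$\kappa(s)=\begin{cases}s-s_j&\text{if }\tau(s)=t_j,\\ s-s_{j+1}&\text{if }\tau(s)=t_{j+1},\\0&\text{otherwise.}\end{cases}$$
It records that needles dated at an end of $I_j$ have to be placed inside $I_j$.

The second-order form is $\Omega[\lambda](d,e)=\Omega_1^\lambda(d)+\Omega_2^\lambda(d,e)$, where
$$\Omega_1^\lambda(d)=\int_0^T\!\!\int q^\lambda_t(v)\,d\nu_t\,dt+2\int_0^\ell\!\!\int_U\kappa(s)\,\dot h^\lambda(\tau(s),u)\,d\rho_s\,ds,$$
$$\Omega_2^\lambda(d,e)=Q^\lambda(z,e)+2\int_0^TH^\lambda_{u,(y,\theta)}[t]\big(\bar v_t,(z_t,e)\big)dt+2\int_0^\ell\!\!\int_U\pi^\lambda(\tau(s),u)(\zeta_s,e)\,d\rho_s\,ds.$$
It is affine in $\lambda$. If $\lambda\in\Lambda^P$, $\ell=0$ and $\bar u$ is interior to $U$, then $\Omega[\lambda](d,1)$ and $\Omega[\lambda](d,0)$ are the two forms of [3].

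### 2.3 Rescaling

Let $\varepsilon>0$, and let $\mu=\mu^A+\mu^B$ be a decomposition of $\mu\in\mathcal M^Y$ into nonnegative parts. Put $\omega_t=\mu^B_t(U)\in[0,1]$. The **rescaled pair** $(\nu,\sigma)$ is defined as follows.

- The measure $\nu_t$ is the image of $\mu_t^A$ under $u\mapsto(u-\bar u_t)/\varepsilon$, plus $\omega_t\delta_0$.
- With $\Sigma(t)=\varepsilon^{-1}\int_0^t\omega$, we set $\ell=\Sigma(T)$, $\tau(s)=\min\{t\in\mathbb T:\Sigma(t)\ge s\}$ and $\rho_s=\mu^B_{\tau(s)}/\omega_{\tau(s)}$.

The image of $\varepsilon\,ds$ under $\tau$ is $\omega_t\,dt$. So $\rho_s$ is defined for a.a. $s$, and the two definitions of $\Sigma$ agree. For bounded Borel $w$ with $w(t,\bar u_t)=0$,
$$\langle w,\mu\rangle=\int_0^T\!\!\int w(t,\bar u_t+\varepsilon v)\,d\nu_t\,dt+\varepsilon\int_0^\ell\!\!\int_Uw(\tau(s),u)\,d\rho_s\,ds.\tag{8}$$
Since $\Sigma$ is continuous and $\omega\le1$,
$$\Sigma(\tau(s))=s,\qquad\tau(s)-\tau(s')\ge\varepsilon(s-s')\quad\text{for }s'<s.\tag{9}$$

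A sequence $\mu^k$ is **tangent to the direction $d$ at scale** $\varepsilon_k\to0$ if it has decompositions whose rescaled pairs satisfy:

- $\|\nu^k\|_2$ is bounded and $\nu^k\to\nu$ narrowly;
- $\ell_k\to\ell$, and $\tau_k(s)\to\tau(s)$ in $\mathbb T$ for a.a. $s\in(0,\ell)$;
- $\rho^k\to\rho$ weakly-$*$ on $(0,\ell')$, for every $\ell'<\ell$.

By (8), this implies $d_1(\mu^k,\bar\mu)=O(\varepsilon_k)$.

**Lemma 5.** *Let $\mu^k$ be tangent to $d$ at scale $\varepsilon_k$, and let $\theta_k/\varepsilon_k\to e$. Then, for all $\lambda$,*
$$\frac{(J,G)(\mu^k,\theta_k)-(\bar J,\bar G)}{\varepsilon_k}\to F'(z_T[d,e],e),\qquad\frac{\Gamma^\lambda(\mu^k,\theta_k)}{\varepsilon_k^2}\to\Omega_2^\lambda(d,e).$$

*Proof.* Let $z^k=x[\mu^k,\theta_k]/\varepsilon_k$, and let $a^k,b^k,\Sigma_k$ be associated with the rescaled pairs. We have $g(t,\bar u_t+\varepsilon v)=\varepsilon f_u[t]v+O(\varepsilon^2|v|^2)$. So (8) gives, uniformly in $t$,
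$$z_t^k=(\theta_k/\varepsilon_k)\xi_t^\circ+X_t(a^k_t+b^k_{\Sigma_k(t)})+O(\varepsilon_k).$$

Since $\bar v^k\rightharpoonup\bar v$ in $L^2$, we have $a^k\to a$ uniformly. Extend $b^k$ and $b$ by constants to $[0,\infty)$. They are equi-Lipschitz, and $X^{-1}g$ is continuous on $\mathbb T\times U$, so $b^k\to b$ uniformly. Also $\Sigma_k(t)\to\Sigma(t)$ for a.a. $t$ and for $t=T$.

Therefore $z^k$ is bounded, $z^k\to z$ in $L^2$, and $z^k_T\to z_T$. With Lemma 1, this proves the first limit and the convergence of the term $Q^\lambda$. By (9), we also have $z^k_{\tau_k(s)}\to\zeta_s$ for a.a. $s$.

Apply (8) to the remaining term of $\Gamma^\lambda$. In the first integral,
$$\big|\varepsilon_k^{-1}\pi^\lambda(t,\bar u_t+\varepsilon_kv)-H^\lambda_{u,(y,\theta)}[t]v\big|$$
is at most $C|v|$ and tends to $0$ uniformly for bounded $v$. Its integral tends to $0$ because $\|\nu^k\|_2$ is bounded. The weak convergence of $\bar v^k$ and the strong convergence of $z^k$ then give the middle term of $\Omega_2^\lambda$.

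In the second integral, $\pi^\lambda(\tau_k(s),\cdot)(z^k_{\tau_k(s)},\theta_k/\varepsilon_k)$ is bounded and converges in $C(U)$ for a.a. $s$. The weak-$*$ convergence of $\rho^k$ gives the last term of $\Omega_2^\lambda$. ∎

## 3 Upper estimates

### 3.1 First-order upper estimate

The **extended linearized problem** is posed over all directions:
$$\inf_d\ \phi'(z_T[d,1],1)\quad\text{s.t. }\Phi'(z_T[d,1],1)\in K_1.\tag{ELP}$$
We denote its solution set by $\mathcal S$. Problem (SLP) is its restriction to $\ell=0$.

**Proposition 6.** *Under (A1)–(A4), $V(\theta)\le\bar J+\theta V_1+o(\theta)$, and (ELP) has the value $V_1$. Moreover $D^\lambda(d)=0$ for all $d\in\mathcal S$ and $\lambda\in S(LD)$.*

*Proof.* Let $\xi=c\,\xi_T[\mu]$ be feasible for (LP). Lemmas 1 and 3, applied to $(1-c\theta)\bar\mu+c\theta\mu$, give $V(\theta)\le\bar J+\theta\phi'(\xi+\xi_T^\circ,1)+o(\theta)$. The first claim follows.

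Remove from the measure $c\,d\mu_t\,dt$ its part on the graph of $\bar u$, and represent the rest by a string. With $\nu_t=\delta_0$, this gives a direction such that $z_T=\xi+\xi_T^\circ$. So the value of (ELP) is at most $V_1$.

Conversely, if $d$ is feasible and $\lambda\in S(LD)$, then (6) gives $\phi'(z_T,1)\ge V_1+D^\lambda(d)\ge V_1$. ∎

Thus the needles of a solution use only minimizers of the Hamiltonian.

### 3.2 Second-order upper estimate

With the convention $\inf\emptyset=+\infty$, define
$$V_2=\inf_{d\in\mathcal S}\ \max_{\lambda\in S(LD)}\Omega[\lambda](d,1).$$

**Theorem 7.** *Under (A1)–(A4),*
$$\limsup_{\theta\downarrow0}\frac{V(\theta)-\bar J-\theta V_1}{\theta^2/2}\le V_2.$$

*Proof.* Fix $d=(\nu,\sigma)\in\mathcal S$. We bound the upper limit by $\max_{\lambda\in S(LD)}\Omega[\lambda](d,1)$.

*Step 1: truncation.* For a bounded Borel function $c(t,v)$, set
$$A(c)=\iint c(t,v)X_t^{-1}f_u[t]v\,d\nu_t\,dt.$$
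Let $O_N=E_N\times\{|v|\le N\}$. The images under $A$ of the functions vanishing outside $O_N$ form an increasing sequence of subspaces of $\mathbb R^n$, which is constant from some $N_0$ on. By dominated convergence, its final value is the whole range of $A$, and $A(1_{O_N^c})\to0$. So there are functions $c_N$, vanishing outside $O_{N_0}$, such that $A(c_N)=A(1_{O_N^c})$ and $\|c_N\|_\infty\to0$.

Let $\nu^N_t$ be the image of $\nu_t$ under $v\mapsto(1_{O_N}+c_N)(t,v)\,v$. For large $N$ the factor is nonnegative, so $d^N=(\nu^N,\sigma)$ is a direction. It has the same $z_T$ as $d$, so it belongs to $\mathcal S$. By dominated convergence, $\Omega[\lambda](d^N,1)\to\Omega[\lambda](d,1)$ uniformly on $S(LD)$.

We may therefore assume that $\nu$ has bounded support and that $\nu_t=\delta_0$ outside some $E_N$.

*Step 2: a path tangent to $d$.* For $s\in(s_j,s_{j+1})$, set
$$\tau^\theta(s)=t_j+\Big(1-\theta\,\frac{s_{j+1}-s_j}{t_{j+1}-t_j}\Big)(\tau(s)-t_j)+\theta(s-s_j).$$
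For small $\theta$, this map sends $(s_j,s_{j+1})$ into $I_j$, and $\tau^\theta(s)-\theta s$ is nondecreasing there. Moreover $\tau^\theta-\tau=O(\theta)$ uniformly, and $\tau^\theta(s)-\tau(s)=\theta\kappa(s)$ when $\tau(s)$ is an end of $I_j$.

Let $\mu^{B,\theta}$ be the image of $\theta\,d\rho_s\,ds$ under $(s,u)\mapsto(\tau^\theta(s),u)$. By the monotonicity just noted, its time marginal has a density $\omega^\theta\le1$, and $\int\omega^\theta=\theta\ell$. Let $\mu_t^{A,\theta}$ be the image of $(1-\omega_t^\theta)\nu_t$ under $v\mapsto\psi_t(\theta v)$.

By (2), $\mu^\theta=\mu^{A,\theta}+\mu^{B,\theta}$ belongs to $\mathcal M^Y$ for small $\theta$. Its rescaled string is $(\ell,\tau^\theta,\rho)$, and it is tangent to $d$ at scale $\theta$. Write $z=z[d,1]$. Since $X^{-1}g$ is Lipschitz in $t$ on each $I_j$,
$$x_T[\mu^\theta,\theta]=\theta z_T+O(\theta^2).\tag{10}$$

Let $\lambda\in S(LD)$. Since $D^\lambda(d)=0$, we have $H^\lambda_u[t]v=0$ for $\nu$-a.a. $(t,v)$, and $h^\lambda(\tau(s),u)=0$ for $\rho$-a.a. $(s,u)$. For such $(s,u)$, if $\tau(s)$ is interior to $I_j$, then $\dot h^\lambda(\tau(s),u)=0$ because $h^\lambda\ge0$. So in all cases Lemma 4 gives, uniformly,
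$$h^\lambda(\tau^\theta(s),u)=\theta\kappa(s)\dot h^\lambda(\tau(s),u)+o(\theta).$$
Together with (7), this yields $\langle h^\lambda,\mu^\theta\rangle=\frac12\theta^2\Omega_1^\lambda(d)+o(\theta^2)$. By Lemmas 1 and 5,
$$L(\mu^\theta,\theta,\lambda)=\bar J+\theta V_1+\tfrac12\theta^2\Omega[\lambda](d,1)+o(\theta^2).\tag{11}$$

*Step 3: correction of the constraints.* By (10) and Lemma 1,
$$(J,G)(\mu^\theta,\theta)=(\bar J,\bar G)+\theta F'(z_T,1)+\theta^2W^\theta,$$
with $W^\theta$ bounded. Restrict $\theta$ to a sequence that realizes the upper limit and along which $W^\theta\to(W_0,W_1)$. By (6) and (11),
$$W_0+\lambda W_1=\tfrac12\Omega[\lambda](d,1)\qquad\text{for all }\lambda\in S(LD).\tag{12}$$

Given $c,c'\ge0$ and $\mu'\in\mathcal M^Y$, put
$$\tilde\mu^\theta=(1-c\theta-c'\theta^2)\mu^\theta+c\theta\bar\mu+c'\theta^2\mu',\qquad \xi=c'\xi_T[\mu']-c(z_T-\xi^\circ_T).$$
The integral of $|u-\bar u_t|$ against $|\tilde\mu^\theta-\mu^\theta|$ is $O(\theta^2)$. So passing from $\mu^\theta$ to $\tilde\mu^\theta$ changes $\Gamma^\lambda$ by $O(\theta^3)$. By (10), it changes $x_T$ by $\theta^2\xi+o(\theta^2)$. Since (3) and (4) hold for every $\lambda\in\mathbb R^{n_C}$,
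$$(J,G)(\tilde\mu^\theta,\theta)=(J,G)(\mu^\theta,\theta)+\theta^2F_y\xi+o(\theta^2).$$

Let $K'$ be the tangent cone to $K_1$ at $\Phi'(z_T,1)$, and suppose that $W_1+\Phi_y\xi\in K'$. As $K$ is polyhedral, $\operatorname{dist}(G(\tilde\mu^\theta,\theta),K)=o(\theta^2)$. Lemma 3 gives
$$V(\theta)\le\bar J+\theta V_1+\theta^2(W_0+\phi_y\xi)+o(\theta^2).$$

We minimize over $\xi$ by Lemma 2, with $\mathcal R'=\mathcal R-\mathbb R_+(z_T-\xi_T^\circ)$. Any $\lambda\in\Lambda'$ belongs to $\Lambda^P$ and satisfies $\lambda\Phi'(z_T,1)=0$ and $\Phi_y[\lambda](z_T-\xi_T^\circ)\le0$. Therefore
$$L_\theta(\lambda)\ge\Phi'[\lambda](z_T,1)=\phi'(z_T,1)=V_1.$$
So $\Lambda'\subset S(LD)$, and (12) concludes the proof. ∎

## 4 Lower estimate

The **critical cone** $\mathcal C$ is the set of directions $d$ such that $\phi_yz_T[d,0]\le0$ and $\Phi_yz_T[d,0]\in K_1$. By (6), $D^\lambda(d)=0$ for all $d\in\mathcal C$ and $\lambda\in\Lambda^P$.

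The **second-order sufficient condition (SC)** has two parts.

- **(SC1)** There are $\lambda^*\in S(LD)$ and $\alpha,r>0$ such that $h^{\lambda^*}(t,u)\ge\alpha|u-\bar u_t|^2$ for all $(t,u)\in\mathbb T\times U$ with $|u-\bar u_t|<r$.
- **(SC2)** For every nonzero $d\in\mathcal C$, we have $\max_{\lambda\in S(LD)}\Omega[\lambda](d,0)>0$.

Condition (SC1) is of Legendre type, and it is automatic when $U$ is finite. If $f$ is affine in $u$, $U$ is a polytope and $\bar u$ is bang-bang, one can replace $U$ by its set of vertices without changing $V$.

### 4.1 Compactness and rate of convergence

We separate small and large variations, as in [2] and [3]. From now on, $\mu^A$ and $\mu^B$ are the restrictions of $\mu$ to $\{|u-\bar u_t|<r\}$ and to $\{|u-\bar u_t|\ge r\}$. Here $\mu^B$ cannot be neglected, and we measure it by the square of its mass:
$$\gamma(\mu)=\langle|u-\bar u_t|^2,\mu^A\rangle+\langle1,\mu^B\rangle^2.$$
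The rescaled pair satisfies $\gamma(\mu)=\varepsilon^2(\|\nu\|_2^2+\ell^2)$.

**Lemma 8.** *Let $\varepsilon_k\to0$ and $\gamma(\mu^k)=O(\varepsilon_k^2)$. Then a subsequence is tangent, with these decompositions, to a direction $d$ at scale $\varepsilon_k$. Along it, for all $\lambda\in\Lambda^P$,*
$$\liminf\varepsilon_k^{-2}\langle h^\lambda,\mu^k\rangle\ge\tfrac12\Omega_1^\lambda(d).$$

*Proof.* The sequences $\|\nu^k\|_2$ and $\ell_k$ are bounded. The facts of Section 1.2 and Helly's selection theorem give a subsequence with the required convergences. Passing to the limit in
$$\iint(r-|u-\bar u_{\tau_k(s)}|)^+d\rho^k_s\,ds=0$$
shows that $\rho_s$ does not charge $\bar u_{\tau(s)}$. We now treat the two integrals in (8), with $w=h^\lambda\geq 0$.

*Small variations.* Let $\Theta_N:\mathbb R^m\to[0,1]$ be continuous, with compact support, and equal to $1$ for $|v|\le N$. Take $t\in E_N$ and $v\in\operatorname{supp}\Theta_N$ with $\bar u_t+\varepsilon_kv\in U$. By (1) and (2), for large $k$ this point is $\psi_t(\varepsilon_kv')$, with $v'\in U_t$ and $v'-v=O(\varepsilon_k)$. Since $H_u^\lambda[t]v'\ge0$, (7) gives, uniformly in such $(t,v)$,
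$$\operatorname{dist}(v,U_t)=O(\varepsilon_k),\qquad\varepsilon_k^{-2}h^\lambda(t,\bar u_t+\varepsilon_kv)\ge\tfrac12q^\lambda_t(v)+o(1).$$
Multiply by $1_{E_N}(t)\Theta_N(v)$ and integrate against $\nu^k$. Let $k\to\infty$, and then $N\to\infty$. The first relation gives $\nu_t(U_t)=1$ a.e., so $d$ is a direction. The second gives the first term of $\frac12\Omega_1^\lambda(d)$ as a lower bound.

*Large variations.* It remains to show that
$$\liminf\frac1{\varepsilon_k}\iint h^\lambda(\tau_k(s),u)\,d\rho_s^k\,ds\ge\iint\kappa(s)\dot h^\lambda(\tau(s),u)\,d\rho_s\,ds.$$
As $h^\lambda\ge0$, it suffices to consider the finitely many disjoint intervals on which $\tau$ equals an end of some $I_j$.

Let $(s_j,\hat s)$ be the interval on which $\tau$ is the left end of $I_j$. Choose $s'<s''$ in it at which $\tau_k$ converges to $\tau$. By monotonicity, $\tau_k$ maps $[s',s'']$ into $I_j$ for large $k$, and tends to $t_j$ uniformly there. By (9), $\tau_k(s)-t_j\ge\varepsilon_k(s-s')$ on $[s',s'']$.

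The function $h^\lambda(\cdot,u)$ is nonnegative both at $t_j$ and at $\tau_k(s)$. So Lemma 4 gives, uniformly in $(s,u)$,
$$h^\lambda(\tau_k(s),u)\ge(\tau_k(s)-t_j)\big(\dot h^\lambda(t_j,u)+o(1)\big)^+\ge\varepsilon_k(s-s')\big(\dot h^\lambda(t_j,u)+o(1)\big).$$
Integrate over $(s',s'')$ and let $k\to\infty$. Then let $s'\downarrow s_j$ and $s''\uparrow\hat s$. This is the required bound on $(s_j,\hat s)$.

At a right end, the same argument applies with $t_{j+1}-\tau_k(s)\ge\varepsilon_k(s''-s)$ and with $-\dot h^\lambda(t_{j+1},u)$. ∎

Set $\Delta(\mu,\theta)=J(\mu,\theta)-\bar J-\theta V_1$. Suppose that $G(\mu,\theta)\in K$ and $d_1(\mu,\bar\mu)+\theta=O(\varepsilon)$. Then (4) gives, for all $\lambda\in S(LD)$,
$$\Delta(\mu,\theta)\ge\langle h^\lambda,\mu\rangle+\tfrac12\Gamma^\lambda(\mu,\theta)+o(\varepsilon^2).\tag{13}$$

**Proposition 9.** *Assume (A1)–(A4) and (SC). There are $\alpha',C,\bar\eta,\bar\theta>0$ such that*
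$$\Delta(\mu,\theta)\ge\alpha'\gamma(\mu)-C\theta^2$$
*whenever $0\le\theta\le\bar\theta$, $G(\mu,\theta)\in K$ and $\|y[\mu,\theta]-\bar y\|_\infty\le\bar\eta$.*

*Proof.* Otherwise there are $\theta_k\to0$ and $\mu^k$ such that $G(\mu^k,\theta_k)\in K$, $y[\mu^k,\theta_k]\to\bar y$ uniformly, and
$$\Delta(\mu^k,\theta_k)<\gamma(\mu^k)/k-k\theta_k^2.\tag{14}$$

We first show that $\gamma(\mu^k)\to0$. A weak-$*$ limit point $\mu$ satisfies $y[\mu,0]=\bar y$, so $\int g(t,u)\,d\mu_t=0$ for a.a. $t$. Hence $\langle h^{\lambda^*},\mu\rangle=0$, and by (SC1), $\mu^A$ is carried by the graph of $\bar u$.

Consider the rescaled pair of $\mu$ with $\varepsilon=1$. It is a direction with $\nu_t=\delta_0$ and $b=0$. Its delay vanishes a.e., since $\tau$ is strictly increasing. So it is critical, and $\Omega[\lambda](\cdot,0)$ vanishes on it for all $\lambda$. By (SC2) it is zero, which means that $\mu=\bar\mu$. Thus $d_1(\mu^k,\bar\mu)\to0$, and $\gamma(\mu^k)\to0$.

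Put $\varepsilon_k^2=\gamma(\mu^k)+\theta_k^2$, which is positive by (14). By Lemma 8, we may assume that $\mu^k$ is tangent to some $d$ at scale $\varepsilon_k$. By (13), $\Delta(\mu^k,\theta_k)/\varepsilon_k^2$ is bounded below. So (14) forces $\theta_k/\varepsilon_k\to0$, and
$$\|\nu^k\|_2^2+\ell_k^2\to1.\tag{15}$$

Lemma 5 and (14) show that $d\in\mathcal C$. Lemmas 5 and 8, with (13) and (14), give $\Omega[\lambda](d,0)\le0$ for all $\lambda\in S(LD)$. By (SC2), $d=0$.

Consequently $\ell_k\to0$ and $\Gamma^{\lambda^*}(\mu^k,\theta_k)=o(\varepsilon_k^2)$. Now (13) and (14) give $\langle h^{\lambda^*},\mu^k\rangle=o(\varepsilon_k^2)$. By (SC1), $\|\nu^k\|_2\to0$. This contradicts (15). ∎

### 4.2 Expansion of the value function

**Theorem 10.** *Assume (A1)–(A4) and (SC), and let $\eta>0$ be small enough. Then $\bar\mu$ is the only solution of $(\mathcal P_0^Y)$, the right derivative of $V$ at $0$ is $V_1$, and*
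$$\lim_{\theta\downarrow0}\frac{V(\theta)-V(0)-\theta V_1}{\theta^2/2}=V_2\in(-\infty,+\infty].$$
*The limit is finite if and only if (ELP) has a solution. In that case,*
$$V(\theta)=V(0)+\theta\max_{\lambda\in\Lambda^P}L_\theta(\lambda)+\frac{\theta^2}2\,\min_{d\in\mathcal S}\ \max_{\lambda\in S(LD)}\Omega[\lambda](d,1)+o(\theta^2).\tag{16}$$
*In that case also, let $\theta_k\downarrow0$ and let $\mu^k$ be feasible for $(\mathcal P^Y_{\theta_k})$, with cost $V(\theta_k)+o(\theta_k^2)$. Then $d_1(\mu^k,\bar\mu)=O(\theta_k)$, and a subsequence is tangent at scale $\theta_k$ to a direction that attains the minimum in (16).*

*Proof.* Take $\eta\le\bar\eta$. The first two claims follow from Propositions 6 and 9. By Proposition 9, the quotient is bounded below.

Suppose that the quotient has a finite limit $V_*$ along some $\theta_k\downarrow0$. Let $\mu^k$ be feasible, with cost $V(\theta_k)+o(\theta_k^2)$. Proposition 9 gives $\gamma(\mu^k)=O(\theta_k^2)$, hence $d_1(\mu^k,\bar\mu)=O(\theta_k)$. By Lemma 8, a subsequence is tangent to some $d$ at scale $\theta_k$.

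By Lemma 5 with $e=1$, this direction is feasible for (ELP) and has cost $V_1$. So $d\in\mathcal S$. Then (13), with Lemmas 5 and 8, yields
$$V_*\ge\max_{\lambda\in S(LD)}\Omega[\lambda](d,1)\ge V_2.$$
By Theorem 7, both inequalities are equalities.

If $\mathcal S\neq\emptyset$, the quotient is bounded above by Theorem 7, and all its limit points equal $V_2$. If $\mathcal S=\emptyset$, it has no finite limit point, so it tends to $+\infty$. ∎

### 4.3 Consequences

The next criterion for finiteness asks for a strict minimum of the Hamiltonian for some multiplier. This multiplier need not solve (LD).

**Proposition 11.** *Assume (A1)–(A4) and (SC1). Suppose that $\bar u_t\in\operatorname{int}U$ for all $t\in\mathbb T$. Suppose also that some $\lambda^0\in\Lambda^P$ satisfies $h^{\lambda^0}(t,u)>0$ for all $(t,u)\in\mathbb T\times U$ with $u\ne\bar u_t$. Then $\mathcal S\ne\emptyset$.*

*Proof.* Let $c_k\xi_T[\mu^k]$ be a minimizing sequence for (LP). By (3),
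$$0\le c_k\langle h^\lambda,\mu^k\rangle\le V_1-L_\theta(\lambda)+o(1)\qquad\text{for }\lambda\in\Lambda^P.$$

The choice $\lambda=\lambda^0$ shows that the measures $c_k\mu^{B,k}$ are bounded. A subsequence converges weakly-$*$ on the compact set $\{|u-\bar u_t|\ge r\}\subset\mathbb T\times U$. Represent the limit by a string $\sigma$.

The choice $\lambda=\lambda^*$ gives $c_k\langle|u-\bar u_t|^2,\mu^{A,k}\rangle\to0$. Hence $c_k\xi_T[\mu^k]\in X_Tb_\ell+Z+o(1)$, where $Z$ is the subspace
$$Z=\Big\{X_T\int_0^TX_t^{-1}f_u[t]v_t\,dt:\ v\in L^2\Big\}.$$
So $F'(\xi_T^\circ+X_Tb_\ell,1)$ lies in the closure of $(\{V_1\}\times K_1)-F_yZ$. This set is a polyhedron, hence closed. Since $U_t=\mathbb R^m$, there is $v\in L^2$ such that $(\delta_{v_t},\sigma)\in\mathcal S$. ∎

**Corollary 12 (The case of [3]).** *Let $U$ be the ball of radius $R>\|\bar u\|_\infty$, with $\bar u$ only measurable. Assume (A1), (A4) and (5). Assume that $\max_{\lambda\in S(LD)}\Omega[\lambda](d,0)\ge\alpha\|\nu\|_2^2$ for the critical directions with $\ell=0$. Then (A2), (A3) and (SC) hold, and $\mathcal S$ is the solution set of (SLP), which is nonempty. For small $\eta$, (16) holds and is the expansion of [3].*

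*Proof.* Lemma 2 does not use (A3). Apply the minimax theorem to the bi-affine function $\langle h^\lambda-\alpha|u-\bar u_t|^2,\mu\rangle$ on the compact convex set $S(LD)\times\mathcal M^Y$. By (5), we obtain $\lambda^*\in S(LD)$ such that $h^{\lambda^*}(t,u)\ge\alpha|u-\bar u_t|^2$ on $U$, for a.a. $t$. For two such times,
$$2\alpha|\bar u_t-\bar u_{t'}|^2\le h^{\lambda^*}(t,\bar u_{t'})+h^{\lambda^*}(t',\bar u_t)\le C|t-t'|\,|\bar u_t-\bar u_{t'}|,$$
because $p_t^{\lambda^*}f_u(u,\bar y_t,0)$ is Lipschitz in $t$. So $\bar u$ has a Lipschitz representative, and the growth inequality holds for all $t$.

On $\mathcal S\cup\mathcal C$ we have $D^{\lambda^*}=0$, which now forces $\ell=0$. This gives (SC2). Proposition 11 applies with $\lambda^0=\lambda^*$. ∎

If (SC) holds only with $\Lambda^P$ in place of $S(LD)$, we still obtain the derivative of $V$. Formulas of this type are known in nonlinear programming [7, 4].

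**Corollary 13.** *Assume (A1)–(A4), and (SC) with $\Lambda^P$ in place of $S(LD)$. For small $\eta$,*
$$V(\theta)=V(0)+\theta\min_{d\in\mathcal C}\max_{\lambda\in\Lambda^P}\Big(L_\theta(\lambda)+\tfrac12\Omega[\lambda](d,0)\Big)+o(\theta).$$

*Proof.* Apply Theorem 10 with the parameter $\vartheta=\sqrt\theta$. The data are $C^2$ in $\vartheta$, and their first derivatives in $\vartheta$ vanish at $0$. So the new dual solution set is $\Lambda^P$, and the new $\mathcal S$ is $\mathcal C$, which contains $0$. The new form at $(d,1)$ is $\Omega[\lambda](d,0)+2L_\theta(\lambda)$. ∎

## 5 Examples

In all examples $T=1$, $\bar u=0$, the states start from $0$, and (A1)–(A4) hold.

**Example 1 (Both new terms occur).** Let $U=[-2,2]$ and $\beta\in\mathbb R$. Let $c$ be smooth and nonnegative on $[0,1]$, with a single zero $t^*$, where $t^*<1$. Minimize
$$\int_0^1\Big(u^2\big(1+(u^2-1)^2+c(t)\big)+\beta(y^1\dot y^2-y^2\dot y^1)\Big)dt$$
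subject to
$$\dot y^1=\tfrac12u^2(1+u),\qquad\dot y^2=\tfrac12u^2(1-u),\qquad y^1_T\ge\theta,\qquad y^2_T\ge\theta.$$
Since $f_u[t]=0$, problem (SLP) is infeasible, and [3] does not apply. We have $L_\theta(\lambda)=-\lambda_1-\lambda_2$ and
$$h^\lambda(t,u)=u^2\Big(1+(u^2-1)^2+c(t)+\lambda_1\frac{1+u}2+\lambda_2\frac{1-u}2\Big).$$
Evaluating at $(t^*,\pm1)$ shows that $\lambda_1,\lambda_2\ge-1$ on $\Lambda^P$. The vector $\lambda^*=(-1,-1)$ belongs to $\Lambda^P$ and satisfies (SC1). So $S(LD)=\{\lambda^*\}$ and $V_1=2$.

Since $0\in\Lambda^P$ and $h^0\ge u^2$, critical directions have $\ell=0$. They satisfy $\Omega[\lambda^*](d,0)\ge2\|\nu\|_2^2$, which gives (SC2).

The set $\mathcal S$ consists of the directions with $\ell=2$ and $\tau\equiv t^*$ that give mass $1$ to each of $u=1$ and $u=-1$. For them,
$$\Omega[\lambda^*](d,1)=2\iint(1+c(t))v^2d\nu_t\,dt+4c'(t^*)+2\beta\int(\zeta^1d\zeta^2-\zeta^2d\zeta^1).$$
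Here $(\zeta^1,\zeta^2)$ is an arbitrary monotone path from $(0,0)$ to $(1,1)$, so the last integral ranges over $[-1,1]$. Therefore
$$V(\theta)=2\theta+\big(2c'(t^*)-|\beta|\big)\theta^2+o(\theta^2).$$
The term $2c'(t^*)$ comes from the delay and can be positive when $t^*=0$. The term $-|\beta|$ comes from the order of the two needles. All strings in $\mathcal S$ represent the same measure on $\mathbb T\times U$, so this measure alone does not determine the second-order cost.

**Example 2 (The limit can be infinite).** Let $U=[0,1]$. Minimize $\int(u+tu+u^2)\,dt$ subject to $\int u\,dt\ge\theta$. Here $V_1=1$, $h^{\lambda^*}=tu+u^2$ and $\mathcal C=\{0\}$, so (SC) holds, while $\mathcal S=\emptyset$. The problem is convex. For small $\theta$, its solution is $u_t=(\sqrt\theta-t/2)^+$, and $V(\theta)=\theta+\frac43\theta^{3/2}$.

**Example 3 ((SC1) cannot be dropped).** Let $U=[-1,1]$. Minimize $\int u^2(1+(u-t)^2+t^6)\,dt$ subject to $\int u^2dt\ge\theta$. Here $S(LD)=\{-1\}$ and $V_1=1$. Critical directions have $\ell=0$, and their form is $2\iint(t^2+t^6)v^2d\nu_t\,dt$, so (SC2) holds.

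The Hamiltonian of the dual solution has no second minimizer, and $f_u[t]=0$. Thus $\mathcal S=\emptyset$ and $V_2=+\infty$. However, take $u=\theta^{1/5}$ on $[\theta^{1/5},\theta^{1/5}+\theta^{3/5}]$ and $u=0$ elsewhere. This control shows that $0\le V(\theta)-\theta=O(\theta^{11/5})$, so the quotient tends to $0$.

**Example 4 ((SC2) cannot be dropped).** Let $U=[-1,1]$ and $\dot y=u$. Minimize $\int u^2dt-y_T^2+y_T^4-\theta y_T^2$, without final constraint. Then (SC1) holds and $V_1=V_2=0$, but $V(\theta)=-\theta^2/4$ for small $\theta$.
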